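# Minimax Adaptation and Sparsity of the Relevance Vector Machine with a Smooth Matérn Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance vector machine of Tipping (2001) places a kernel at each of $n$ data points and estimates $n$ prior variances, together with the error variance, by maximizing the marginal likelihood. Fang and Ghosh (2022) studied a hierarchical version when the truth is an exactly sparse kernel expansion and the kernel matrix is well conditioned. We treat Tipping's unmodified procedure in nonparametric regression, where neither assumption holds. For quasi-uniform designs in any dimension $d$ and one fixed, sufficiently smooth Matérn kernel, the posterior contracts at the minimax rate $n^{-s/(2s+d)}$. There is no logarithmic loss, and the smoothness $s$ need not be known. The result covers Hölder, Sobolev and spatially inhomogeneous Besov classes. The expected number of relevance vectors is $O(n^{d/(2s+d)})$.

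## 1. Introduction

Kernel methods fit a nonlinear regression function by a linear combination of kernels, one for each observation. The user must decide how much to smooth, whether to smooth more in some regions than in others, and which of the terms to keep. These decisions are usually made through tuning parameters.

The relevance vector machine (RVM) of Tipping (2001) makes all three at once. Each coefficient has a centered normal prior with its own variance, and the variances are estimated by Type II maximum likelihood. Most of the estimates are observed to be zero, and the remaining data points are called relevance vectors. Chakraborty et al. (2012) put a prior on the variances instead. Fang and Ghosh (2022) took up the theory of this hierarchical approach with global-local priors. They assumed that the regression function is exactly a sparse kernel expansion with bounded coefficients, and that the kernel matrix has a bounded condition number. They asked what happens when the expansion is only an approximation, and when the bound on the coefficients is dropped.

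We answer these questions for the RVM in its original form. There even consistency is in doubt, since $n+1$ variances are fitted to $n$ observations with no penalty. For orthogonal columns and known error variance, Yee and Atchadé (2015) showed that about 32 percent of the null coefficients are retained. They obtained error bounds after adding a thresholding step, and left nonorthogonal designs open. Xiao and Slock (2026) describe stationary points for matrices with independent Gaussian entries. Wipf and Rao (2004) bound the number of nonzero variances by the number of observations, which is no restriction for a square kernel matrix. The empirical Bayes theory of Rousseau and Szabó (2017) needs an entropy bound on the set of hyperparameters and is applied to hyperparameters of fixed dimension. None of these results gives a nonparametric rate for the RVM.

The paper has two parts. In the first we show that, for a smooth Matérn kernel, the log-determinant in the marginal likelihood dominates the fitted noise simultaneously for all values of the $n$ variances. This yields an oracle inequality for an arbitrary regression function. In the second part we show that the same log-determinant bounds the number of relevance vectors at every local maximum, and we derive exact minimax rates. These include classes on which linear estimators and fixed Gaussian priors lose a power of $n$ (Donoho and Johnstone, 1998; Agapiou and Wang, 2024). The smoothness required of the kernel depends only on the dimension and on the regularity of the design. We do not compute its numerical value.

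Section 2 describes the model. Section 3 contains the bound on the fitted noise and the oracle inequality. Sparsity and contraction rates are treated in Section 4, and Section 5 discusses what remains open.

## 2. Regression Model Based on the Matérn Kernel

### 2.1 Regression Model

We observe $Y_i=f_0(x_i)+\sigma_0\epsilon_i$, $i=1,\dots,n$. The $x_i$ are fixed points of $\Omega=[0,1]^d$, the $\epsilon_i$ are independent $N(0,1)$, and $f_0$ and $\sigma_0>0$ are unknown. The Matérn kernel with smoothness $\nu$ and length scale $\theta$ is, up to a constant factor,

$$K(x,x')=\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}\langle\xi\rangle^{-m}d\xi,\qquad \langle\xi\rangle=(\theta^{-2}+|\xi|^2)^{1/2},\qquad m=2\nu+d. \tag{1}$$

Both $\nu$ and $\theta$ are fixed. We also write $K$ for the positive definite matrix $(K(x_i,x_j))$, and $k_j$ for its columns. Let $f_\beta=\sum_j\beta_jK(\cdot,x_j)$.

### 2.2 Empirical Bayes Relevance Vector Machine

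**Model 1:**

(i) $Y\mid\beta,\sigma^2\sim N(K\beta,\sigma^2I)$;

(ii) $\beta\mid\sigma^2,\gamma\sim N(0,\sigma^2\Gamma)$, where $\Gamma=\mathrm{diag}(\gamma)$ and $\gamma\in[0,\infty)^n$.

Put

$$\Sigma_\gamma=I+K\Gamma K,\quad S_\gamma=I-\Sigma_\gamma^{-1},\quad D(\gamma)=\log\det\Sigma_\gamma,\quad W(\gamma)=Y^T\Sigma_\gamma^{-1}Y.$$

Then $Y\sim N(0,\sigma^2\Sigma_\gamma)$ marginally, and

$$K\beta\mid Y,\sigma^2,\gamma\sim N(S_\gamma Y,\sigma^2S_\gamma). \tag{2}$$

The marginal likelihood is maximized by $\hat\sigma^2=W(\hat\gamma)/n$ and a minimizer $\hat\gamma$ of

$$L(\gamma)=n\log W(\gamma)+D(\gamma). \tag{3}$$

The RVM posterior is the law of $\beta$ given $Y$ at $(\hat\sigma^2,\hat\gamma)$. The relevance vectors are the $x_j$ with $\hat\gamma_j>0$.

Write $|\beta|_\gamma^2=\sum_j\beta_j^2/\gamma_j$, with $0/0=0$. We use the ridge identities (see Wipf and Nagarajan, 2008, for the first)

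$$y^T\Sigma_\gamma^{-1}y=\min_\beta\{|y-K\beta|^2+|\beta|_\gamma^2\},\qquad y^TS_\gamma y=\sup_\beta\frac{(y^TK\beta)^2}{|K\beta|^2+|\beta|_\gamma^2}. \tag{4}$$

The minimizer satisfies $K\beta=S_\gamma y$. We also have

$$D(\gamma+\gamma')\le D(\gamma)+D(\gamma'),\qquad |\beta+\beta'|^2_{\gamma+\gamma'}\le|\beta|_\gamma^2+|\beta'|^2_{\gamma'}. \tag{5}$$

Finally, for any matrix $\Phi$, draw a set $\mathcal J$ of columns with probability $\det(\Phi_{\mathcal J}^T\Phi_{\mathcal J})/\det(I+\Phi^T\Phi)$. If $\Pi_{\mathcal J}$ is the projection onto their span, then

$$E\,\Pi_{\mathcal J}=I-(I+\Phi\Phi^T)^{-1} \tag{6}$$

(Dereziński et al., 2020). This follows by appending a column $\sqrt t\,y$ to $\Phi$ and comparing coefficients of $t$ in the expansion of $\det(I+\Phi^T\Phi)$ into principal minors. The trace of (6) is $E|\mathcal J|$.

### 2.3 Notations

The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and inequalities between matrices are in the positive semidefinite order. For a function $u$, $\mathbf u$ is the vector $(u(x_i))$. Expectation under the true model is $E_0$, and $h=n^{-1/d}$.

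Dependence on $m$ is essential below. **The constants $c$ and $C$ depend only on $d$ and on the design constant $\tau$ of condition (A1).** The constant $A$ and those implied by $\lesssim$ may also depend on $m$ and $\theta$. All may change from line to line.

We write $u(x)=\int e^{i\xi\cdot x}\widehat u(\xi)d\xi$ and $\|u\|_{H^r}^2=\int\langle\xi\rangle^{2r}|\widehat u|^2$. For a vector $b$ let $\widehat b(\xi)=\sum_jb_je^{-i\xi\cdot x_j}$. For an integrable $\phi\ge0$, let $[\phi]$ be the Hermitian matrix with $b^*[\phi]b=\int|\widehat b|^2\phi$. Thus $K=[\langle\xi\rangle^{-m}]$. When $\phi>0$, minimum norm interpolation gives

$$y^*[\phi]^{-1}y=\min\Big\{\int|\widehat u|^2/\phi:\ \mathbf u=y\Big\}, \tag{7}$$

and the minimizer is linear in $y$.

The dyadic cubes of level $l$ have side $2^{-l}$ and partition $\Omega$. For such a cube $Q$ put

$$v_Q=n2^{-l(2m-d)},\qquad \gamma(Q)=\sum_{x_j\in Q}\gamma_j.$$

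## 3. Empirical Bayes Model with a Smooth Kernel

**Regularity conditions:**

**(A1)** For a constant $\tau\ge1$, distinct design points are at least $h/\tau$ apart, and every point of $\Omega$ is within $\tau h$ of a design point.

**(A2)** The number $m=2\nu+d$ is an integer and $m\ge m_0(d,\tau)$.

The threshold $m_0$ is determined by the proofs. Conditions (A1) and (A2) are assumed from now on, and $n\ge n_0(d,\tau,m,\theta)$.

**Remark 1.** Condition (A1) is the usual quasi-uniformity, and (A2) admits all large integer and half-integer $\nu$. Nothing is assumed about $f_0$ in this section.

**Theorem 1.** *For every $t>0$, with probability at least $1-e^{-t}$,*

$$\epsilon^TS_\gamma\epsilon\le C\,\frac{\log m}{m}\,D(\gamma)+A+Ct\qquad\text{for all }\gamma\in[0,\infty)^n.$$

**Remark 2.** The weight of $D$ in (3) is fixed, so the coefficient of $D$ in Theorem 1 has to be small. This is a consequence of the ill conditioning of $K$. If $K$ were the identity, the choice $\gamma_j=(\epsilon_j^2-1)_+$ would make $\epsilon^TS_\gamma\epsilon-D(\gamma)$ of order $n$.

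The proof uses six lemmas. The first two compare $K^2$ with matrices of the form $[\phi]$. The next two show that each degree of freedom of $S_\gamma$, and each dyadic cube needed to locate the mass of $\gamma$, contributes order $m$ to $D(\gamma)$. The last two show that each of them captures only order $\log m$ of the noise.

Let $Q$ be a cube of side $\ell$. A *probe* of $Q$ is either a probability vector supported on the design points in $Q$, or a *two-point probe*

$$ae_i+a'\ell\,\frac{e_j-e_i}{|x_j-x_i|},\qquad a^2+a'^2=1,\quad x_i\ne x_j\in Q,$$

where the $e_i$ are the coordinate vectors. A probe $\mu$ satisfies $|\mu^T\mathbf u|\le\sup_Q|u|+\ell\sup_Q|\nabla u|$. The first lemma is a variant of the inequalities of Ingham (1936).

**Lemma 1.** *Let $b=\sum_Qz_Q\mu_Q$, where the $\mu_Q$ are probes of distinct dyadic cubes of side $\ell$. For $R\ge1/\ell$,*

$$\int_{|\xi|\le R}|\widehat b|^2\le C(R\ell)^{d+2}\ell^{-d}|z|^2.$$

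*There is a constant $C_0$ such that $\int_{|\xi|\le1/\ell}|\widehat b|^2\ge c\ell^{-d}|z|^2$ whenever the cubes are at mutual distance at least $C_0\ell$.*

**Proof.** For a fixed smooth compactly supported $\phi$, the decay of its Fourier transform gives

$$\Big|\int\phi(\xi/R)\,\widehat\mu_Q\overline{\widehat\mu_{Q'}}\Big|\le CR^d(R\ell)^2\big(1+\mathrm{dist}(Q,Q')/\ell\big)^{-d-1}.$$

Taking $\phi$ above the indicator of the unit ball and bounding row sums proves the first claim.

For the second, take $R=1/\ell$ and $\phi$ between the indicators of the balls of radii $1/2$ and $1$. For a suitable $x\in Q$, the function $e^{i\xi\cdot x/\ell}\widehat\mu_Q(\xi/\ell)$ has value or gradient of size at least $1/2$ at the origin. Its second derivatives are bounded by $C$ on the unit ball. Hence the diagonal terms are at least $c\ell^{-d}$, while the off-diagonal row sums are at most $C\ell^{-d}/C_0$. ∎

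Let $J$ be the least integer with $2^J\ge(C_0+2\sqrt d)\tau/h$. Distinct design points then lie in cubes of level $J$ at distance at least $C_02^{-J}$. Applying Lemma 1 to the probes $e_j$ and summing over dyadic shells, we get

$$[1\{|\xi|\le2^J\}]\ge cnI,\qquad[\max(2^l,\langle\xi\rangle)^{-r}]\le Cn2^{-lr}I\quad(l\le J,\ r\ge d+3). \tag{8}$$

Define $\lambda_l=n2^{-lm}$ and

$$G=n[\langle\xi\rangle^{-2m}],\qquad G_l=n[\max(2^l,\langle\xi\rangle)^{-2m}],$$

$$B_l=n2^{-2lm}[1\{|\xi|\le2^l\}],\qquad H_l=(K^{-2}+\lambda_l^{-2}I)^{-1}.$$

Fix $l_0$ with $2^{l_0}\ge\max(1/\theta,C_1m)$, where the constant $C_1$ is chosen in the next proof. For $l\ge l_0$, (8) and the definitions give

$$B_l\le2^mG_l\le2^mG,\qquad B_l\le2^m\lambda_lK,\qquad G_l\le C\lambda_l^2I\ \ (l\le J),\qquad B_l\ge c\lambda_l^2I\ \ (l\ge J). \tag{9}$$

**Lemma 2.**

*(a) $K^2\le C^mG$.*

*(b) For $l\ge l_0$, $G_l^{-1}\le C^m(G^{-1}+\lambda_l^{-2}I)$. Consequently $H_l\le C^mG_l$.*

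*(c) For $l_0\le l\le J$ and $j\ge0$, $B_l\le(C2^j)^m(H_l+G_{l+j})$.*

**Proof.** (a) Split $K=K'+K''$ into the frequencies below and above $2^J$. The Cauchy–Schwarz inequality and (8) give $|w^TK'b|^2\le C|w|^2b^TGb$. Also $|K''b|^2\le C\lambda_J^2|b|^2\le C^mb^TGb$ by (8) and (9).

(b) The second statement follows from the first and (a). For $l\ge J$ the first follows from (9).

Let $l<J$ and $\kappa=2^l$, and suppose that $y^TG^{-1}y+\lambda_l^{-2}|y|^2\le1/n$. By (7), $y=\mathbf u$ with $\|u\|_{H^m}\le1$. Let $g$ be the part of $u$ with frequencies $|\xi|\le\kappa$. Then (7) gives $(y-\mathbf g)^TG_l^{-1}(y-\mathbf g)\le1/n$, and hence $|\mathbf g|^2\le Cn\kappa^{-2m}$ by (9). It remains to prove that $\mathbf g^TG_l^{-1}\mathbf g\le C^m/n$.

We first note a fact about a polynomial $T$ of degree less than $m$ on $[-1,1]^d$. There is a ball of radius $c/m$ in this cube on which $|T|\ge C^{-m}\sup|T|$. To see this, let $x^*$ maximize the modulus of $T_1=T\prod_i(1-x_i^2)^m$ on the cube. Chebyshev's growth inequality, applied in each variable to the cube $[-1/2,1/2]^d$, gives $|T_1(x^*)|\ge C^{-m}\sup|T|$. Therefore $1-(x_i^*)^2\ge c$ for every $i$. Bernstein's inequality now gives $|\nabla T_1|\le Cm|T_1(x^*)|$ near $x^*$, and the fact follows since $|T|\ge|T_1|$.

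Tile $\Omega$ by cubes $Z$ of a common side between $C_1m/\kappa$ and $2C_1m/\kappa$. Let $T$ be the Taylor polynomial of $g$ of degree $m-1$ at the center of $Z$, and let $\Delta_Z=\sup_{3Z}|\nabla^mg|$. Since $g$ is band limited, the Plancherel–Pólya inequality gives $\sum_Z\Delta_Z^2\le C\kappa^d$. On $3Z$, for $|\alpha|\le m$,

$$|\partial^\alpha(g-T)|\le C^m\kappa^{|\alpha|-m}\Delta_Z,\qquad|\partial^\alpha T|\le C^m\kappa^{|\alpha|}\sup_Z|T|.$$

The first bound is Taylor's theorem with $(Cm)^k/k!\le e^{Cm}$. The second follows from the growth inequality in the complex domain and Cauchy's estimates.

After rescaling to $Z$, the ball found above has radius at least $cC_1/\kappa$. We choose $C_1$ so that this exceeds $2\tau h$ for all $\kappa\le2^J$. The ball then contains at least $cn\kappa^{-d}$ design points, so

$$\kappa^{-d}\sup_Z|T|^2\le C^m\Big(n^{-1}\sum_{x_i\in Z}g(x_i)^2+\kappa^{-2m-d}\Delta_Z^2\Big).$$

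Summing over $Z$ yields $\|\partial^\alpha g\|_{L^2(\bigcup3Z)}\le C^m\kappa^{|\alpha|-m}$.

There is a cutoff $\chi$, equal to one on $\Omega$ and supported in $\bigcup3Z$, with $|\partial^\alpha\chi|\le(C\kappa)^{|\alpha|}$ for $|\alpha|\le m$. It is obtained by convolving an indicator $m$ times with a mollifier of width $c/\kappa$. Leibniz's rule gives $\kappa^m\|\chi g\|_{L^2}+\|\nabla^m(\chi g)\|_{L^2}\le C^m$. Using $\chi g$ in (7) completes the proof of (b).

(c) Let $y=B_l^{1/2}z$ with $|z|\le1$, and put $\lambda=\lambda_{l+j}$. Write

$$y=Kw+\lambda w,\qquad w=(K+\lambda I)^{-1}y.$$

By (9), $|w|^2\le y^TK^{-1}y/\lambda\le(2\cdot2^j)^m$ and $|Kw|\le|y|\le C^m\lambda_l$. Therefore $(Kw)^TH_l^{-1}Kw\le(C2^j)^m$.

For $r=\lambda w=y-Kw$, part (a) and (9) give $r^TG^{-1}r+\lambda^{-2}|r|^2\le(C2^j)^m$. By (b), $r^TG_{l+j}^{-1}r\le(C2^j)^m$. Hence $(b^Ty)^2\le(C2^j)^mb^T(H_l+G_{l+j})b$ for every $b$. Take the supremum over $z$. ∎

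**Lemma 3.** *Let $N(\gamma)$ be the number of singular values of $K\Gamma^{1/2}$ exceeding $2^{-m}$. Then $N(\gamma)\le CD(\gamma)/m+A$ for all $\gamma$.*

**Proof.** Write $\widetilde X=\Gamma^{1/2}X\Gamma^{1/2}$ and $D_l=\log\det(I+\widetilde H_l)$. The $H_l$ decrease in $l$ and lie below $K^2$, so

$$\sum_l(D_{l-j}-D_l)\le jD(\gamma). \tag{10}$$

Let $l_0+j\le l\le J$. The eigenvalues of $I+\widetilde H_{l-j}$ relative to $I+\widetilde H_l$ are at least one, and their logarithms sum to $D_{l-j}-D_l$. So they are at most $e^m$ on a subspace $V\subset\mathbb C^n$ of codimension at most $(D_{l-j}-D_l)/m$. By Lemma 2(b,c), as quadratic forms on $V$,

$$\widetilde B_{l-j}\le(C2^j)^m(I+\widetilde G_l).$$

Cover the ball of radius $2^l$ by $C2^{jd}$ balls of radius $2^{l-j}$ with centers $a$, $|a|\le2^l$. The unitary matrix $U_a=\mathrm{diag}(e^{ia\cdot x_i})$ commutes with $\Gamma$, and $U_a[\phi]U_a^*=[\phi(\cdot-a)]$. Thus

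$$\widetilde B_l\le2^{-2jm}\sum_aU_a\widetilde B_{l-j}U_a^*,\qquad U_a\widetilde G_lU_a^*\le4^m\widetilde G_l\le4^m\widetilde G.$$

For $m\ge2d$ it follows that $\widetilde B_l\le(C2^{-j})^{m/2}(I+\widetilde G)$ on $\bigcap_aU_aV$. Put $X_l=(I+\widetilde G)^{-1/2}\widetilde B_l(I+\widetilde G)^{-1/2}$. We have shown that

$$\#\{\text{eigenvalues of }X_l\text{ above }(C2^{-j})^{m/2}\}\le C2^{jd}(D_{l-j}-D_l)/m. \tag{11}$$

We now add up the levels. For any $l_1$ with $l_0\le l_1<J$, (9) gives

$$G\le G'+C^m\sum_{l_1<l\le J}B_l,\qquad G'=n[\langle\xi\rangle^{-2m}1\{|\xi|\le2^{l_1}\}].$$

Here the frequencies above $2^J$ are covered by $G_J\le CB_J$. Define $X'$ from $G'$ in the same way as $X_l$ from $B_l$. By Lemma 2(a), $\widetilde G$ has at least $N(\gamma)$ eigenvalues above $C^{-m}$. Hence, for a constant $C_2$ independent of $l_1$, the matrix $C_2^m(X'+\sum_{l_1<l\le J}X_l)$ has at least $N(\gamma)$ eigenvalues above one.

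Choose $j_0=j_0(d,\tau)$ so that $C_2^m$ times the threshold in (11) is at most $\delta_j=2^{-(j-j_0)m/2}$, and set $l_1=l_0+j_0$. Let $X_l^+$ be $C_2^mX_l$ with all eigenvalues not exceeding $\delta_{l-l_0}$ replaced by zero. The deleted parts have total operator norm at most $\sum_{i\ge1}2^{-im/2}\le1/2$.

The functional $\varphi(X)=\mathrm{tr}\min(X,I)$ is subadditive on positive semidefinite matrices, by Rotfel'd's inequality. Therefore

$$N(\gamma)/2\le C_2^m\,\mathrm{tr}X'+\sum_l\varphi(X_l^+).$$

Group the eigenvalues between consecutive $\delta_j$. For $m\ge2d+2$, (10) and (11) give

$$\sum_l\varphi(X_l^+)\le\frac{CD(\gamma)}m\sum_{j\ge j_0}j2^{jd}\min(1,\delta_{j-1})\le\frac{CD(\gamma)}m.$$

Finally, let $\chi$ be a fixed smooth cutoff equal to one on $\Omega$. By (7),

$$\mathrm{tr}X'\le\mathrm{tr}(G'G^{-1})\le\int_{|\xi|\le2^{l_1}}\langle\xi\rangle^{-2m}\|\chi e^{i\xi\cdot x}\|_{H^m}^2d\xi\le A.\qquad∎$$

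**Lemma 4.** *There is $\omega=\omega(d,\tau)\ge1$ with the following property. Let $\mathcal Q$ be a family of dyadic cubes of levels below $J$, each with a probe $\mu_Q$. Suppose that a matrix $\Theta\ge0$ satisfies, for each $l$ separately,*

$$\Theta\ge\omega^m\sum_{Q\in\mathcal Q\text{ of level }l}\mu_Q\mu_Q^T/v_Q.$$

*Then $|\mathcal Q|\le(C/m)\log\det(I+K\Theta K)+A$.*

**Proof.** Define $\widetilde H_l$ and $D_l$ with $\Theta$ in place of $\Gamma$. The levels below $l_0$ contain at most $A$ cubes. At a level $l\ge l_0$, select a subfamily $\mathcal Q_l$ that is separated as in Lemma 1 and contains a fraction $c$ of the cubes of $\mathcal Q$ at that level.

Let $b=\sum_{\mathcal Q_l}z_Qv_Q^{-1/2}\mu_Q$. By hypothesis $b=\Theta^{1/2}\zeta$, where $\zeta$ is an injective linear function of $z$ and $|\zeta|^2\le\omega^{-m}|z|^2$. For $m\ge2d+4$, Lemma 1 gives

$$b^TB_lb\ge c|z|^2,\qquad b^TG_{l+j}b\le C2^{j(d+2-2m)}|z|^2\le C2^{-3jm/2}|z|^2.$$

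With $\omega=4^j$, Lemma 2 then gives

$$b^TH_lb\ge\{(C2^j)^{-m}-C2^{-3jm/2}\}|z|^2,\qquad|\zeta|^2+b^TH_{l+j}b\le C^m2^{-3jm/2}|z|^2.$$

Fix $j=j(d,\tau)$ large. Then $I+\widetilde H_l\ge e^m(I+\widetilde H_{l+j})$ on a subspace of dimension $|\mathcal Q_l|$, so $D_l-D_{l+j}\ge m|\mathcal Q_l|$. Sum over $l$ as in (10). ∎

**Lemma 5.** *For every dyadic cube $Q$ of side $\ell$ there are an $\mathbb R^n$-valued polynomial $T_Q$ of degree less than $m$ and a function $r_Q:Q\to\mathbb R^n$ such that $k_j=T_Q(x_j)+r_Q(x_j)$ for $x_j\in Q$, and*

$$\ell^{2|\alpha|}\sup_Q|w^T\partial^\alpha r_Q|^2\le m^{-m}v_Q\,\mathcal E_Q(w)\qquad(|\alpha|\le d,\ w\in\mathbb R^n). \tag{12}$$

*Here $\mathcal E_Q\ge0$, and $\sum_Q\mathcal E_Q(w)\le|w|^2$ over any disjoint family. At level $J$ one may take $r_Q=0$.*

**Proof.** By (7) and Lemma 2(a), $Kw$ is interpolated by a function $u$, linear in $w$, with $\|\nabla^mu\|_{L^2}^2\le C^mn|w|^2$. Put $\mathcal E_Q(w)=\|\nabla^mu\|^2_{L^2(Q)}/(C^mn)$. Let $w^TT_Q$ be the average over $y\in Q$ of the Taylor polynomials of $u$ at $y$ of degree $m-1$, and let $w^Tr_Q=u-w^TT_Q$.

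Set $k=m-|\alpha|$. The integral form of the remainder and the Cauchy–Schwarz inequality in $y$ give

$$|w^T\partial^\alpha r_Q(x)|\le\frac{(\sqrt d\,\ell)^k}{(k-1)!}\int_0^1t^{k-1}(t\ell)^{-d/2}dt\;\|\nabla^mu\|_{L^2(Q)}.$$

Since $C^m/((m-d-1)!)^2\le m^{-m}$ for $m\ge m_0$, (12) follows. A cube of level $J$ holds at most one design point, so there $T_Q$ can be taken constant with $r_Q=0$. ∎

**Lemma 6.** *If $F:\mathbb R^k\to\mathbb R^n$ is a polynomial map of degree at most $m$, then*

$$E\sup_{F\ne0}|\epsilon^TF|/|F|\le C\sqrt{k\log m}.$$

**Proof.** We use the random separation argument of Dudley (1978). Suppose that $N\ge2$ of the vectors $F/|F|$ are at mutual distance at least $\delta$. A random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. So some $k'=k+\lceil2\pi\delta^{-1}\log N\rceil$ hyperplanes avoid these vectors and separate all pairs.

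By Warren (1968), $k'\ge k$ polynomials of degree at most $m$ in $k$ variables have at most $(4emk'/k)^k$ patterns of nonzero signs. Thus $N\le(4emk'/k)^k$, which implies $\log N\le Ck\log(em/\delta)$. Dudley's entropy integral gives the result. ∎

**Proof of Theorem 1.** We use a stopping partition of the kind introduced by Birman and Solomyak (1967). Call $Q$ *heavy* if its level is below $J$ and $v_Q\gamma(Q)>\omega^m$. The maximal cubes that are not heavy form a partition $\mathcal P=\mathcal P(\gamma)$ of $\Omega$. Each is $\Omega$ itself or a child of a heavy cube.

For heavy $Q$ let $\mu_Q$ be the restriction of $\gamma$ to $Q$ divided by $\gamma(Q)$. At each level $\Gamma\ge\sum_Q\gamma(Q)\mu_Q\mu_Q^T$, by the Cauchy–Schwarz inequality. Lemmas 3 and 4 therefore give

$$N(\gamma)+|\mathcal P(\gamma)|\le CD(\gamma)/m+A. \tag{13}$$

Write $\Phi=K\Gamma^{1/2}=\Phi_1+\Phi_2$, where for $x_j\in Q\in\mathcal P$ the $j$th columns are $\sqrt{\gamma_j}\,T_Q(x_j)$ and $\sqrt{\gamma_j}\,r_Q(x_j)$. Define a seminorm by

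$$\rho_{\mathcal P}(w)^2=\omega^m\sum_{Q\in\mathcal P}v_Q^{-1}\sup_Q|w^Tr_Q|^2.$$

By Lemma 5, for $m\ge4\omega$,

$$\mathrm{rank}\,\Phi_1\le m^d|\mathcal P|,\qquad|\Phi_2^Tw|\le\rho_{\mathcal P}(w)\le2^{-m}|w|. \tag{14}$$

The inequality $\sup_Q|u|^2\le C\sum_{\alpha\in\{0,1\}^d}\ell^{2|\alpha|-d}\int_Q|\partial^\alpha u|^2$ and (12) also give $E\rho_{\mathcal P}(\epsilon)^2\le C|\mathcal P|$.

For cubes $Q_1,\dots,Q_r\in\mathcal P$, with repetitions allowed, consider $F=\sum_{i\le r}b_iT_{Q_i}(y_i)$ as a polynomial map of the $(d+1)r$ variables $(b_i,y_i)$. The span of any $r$ columns of $\Phi_1$ lies in the range of such a map. The maps and the seminorm depend on $\gamma$ only through $\mathcal P$.

There are at most $4^k$ dyadic partitions with $k$ cells, and at most $2^{k+r}$ multisets of $r$ cells in each. The seminorm and the supremum in Lemma 6 are 1-Lipschitz functions of $\epsilon$. Gaussian concentration and a union bound show that, with probability at least $1-e^{-t}$,

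$$\rho_{\mathcal P}(\epsilon)^2\le C(|\mathcal P|+t),\qquad|\Pi_{\mathcal J}\epsilon|^2\le C(|\mathcal J|\log m+|\mathcal P|+t)$$

for every $\gamma$ and every set $\mathcal J$ of columns of $\Phi_1$.

Let $S'=I-(I+\Phi_1\Phi_1^T)^{-1}$. By (14), at most $N(\gamma)$ singular values of $\Phi_1$ exceed $2^{1-m}$. Hence

$$\mathrm{tr}S'\le N(\gamma)+4^{1-m}m^d|\mathcal P|\le N(\gamma)+|\mathcal P|.$$

Averaging over $\mathcal J$ by (6) gives $\epsilon^TS'\epsilon\le C(N(\gamma)+|\mathcal P|)\log m+Ct$.

Finally $|\Phi_1z|^2+|z|^2\le3(|\Phi z|^2+|z|^2)$ for every $z$. The second formula in (4), used for both $\Phi$ and $\Phi_1$, gives $\epsilon^TS_\gamma\epsilon\le6\epsilon^TS'\epsilon+2\rho_{\mathcal P}(\epsilon)^2$. Together with (13), this proves the theorem. ∎

We measure the quality of a fixed prior by

$$\mathcal R(\gamma)=\sigma_0^{-2}\,\mathbf f_0^T\Sigma_\gamma^{-1}\mathbf f_0+D(\gamma).$$

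By (4) the first term is a penalized approximation error. The next theorem shows that, up to a constant factor, nothing is lost by estimating all $n$ variances.

**Theorem 2.** *Let $\gamma^*$ be nonrandom and $t\ge1$, and suppose that $\Lambda=\mathcal R(\gamma^*)+t\le n/11$. With probability at least $1-3e^{-t}-3/n$, the function $L$ attains its minimum, and every $\gamma$ with $L(\gamma)\le L(\gamma^*)$ satisfies*

$$\sigma_0^{-2}|S_\gamma Y-\mathbf f_0|^2+D(\gamma)+\big|\sigma_0^{-2}W(\gamma)-|\epsilon|^2\big|\lesssim\Lambda.$$

**Proof of Theorem 2.** Rescaling $Y$, we may take $\sigma_0=1$. Put $\mathcal L(\gamma)=L(\gamma)-n\log|\epsilon|^2$.

We first rule out very small values of $W$. A noncentral $\chi_k^2$ variable is below $\delta k$ with probability at most $(e\delta)^{k/2}$. Take $\delta=e^{-3}(k/n)^4/4$. Then $\binom nk(e\delta)^{k/2}\le(k/2n)^k$, and these terms sum to at most $2/n$. So with probability at least $1-3/n$ we have $n/2\le|\epsilon|^2\le2n$ and

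$$|Y-\Pi_{\mathcal J}Y|^2\ge cn(1-|\mathcal J|/n)^5$$

for every set $\mathcal J$ of columns of $K$. By (6) and Jensen's inequality, $W(\gamma)\ge cn(\mathrm{tr}\,\Sigma_\gamma^{-1}/n)^5$ for all $\gamma$.

Let $a_1\ge\dots\ge a_n\ge1$ be the eigenvalues of $\Sigma_\gamma$. We have $\Sigma_\gamma\le a_j\Sigma_{\gamma/a_j}$, and at least $n-j+1$ eigenvalues of $\Sigma_{\gamma/a_j}$ are at most two. Therefore

$$a_jW(\gamma)/n\ge c\{(n-j+1)/n\}^5\qquad(1\le j\le n). \tag{15}$$

Let $k=\lceil n/2\rceil$. If $a_k\le2$, then (15) gives $W(\gamma)\ge c_*n$ for an absolute constant $c_*>0$. If $a_k>2$, then $N(\gamma/a_k)\ge n/2$, and (15) and Lemma 3 give

$$\sum_{j}\log\frac{a_jW(\gamma)}n\ge\sum_{j\le k}\log\frac{a_j}{a_k}-Cn\ge D(\gamma/a_k)-Cn\ge(cm-C)n-A.$$

The left side equals $L(\gamma)-n\log n$, so in this case $\mathcal L(\gamma)>n$ when $m\ge m_0$. We conclude that

$$\mathcal L(\gamma)\le n\quad\text{implies}\quad W(\gamma)\ge c_*n. \tag{16}$$

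Next we compare $\gamma$ with $\gamma^*$. Let $\eta=Cm^{-1}\log m$ be the coefficient in Theorem 1, and take $m_0$ so large that $\eta\le c_*/8$. Let $\beta^*$ be the minimizer in (4) for $\mathbf f_0$ and $\gamma^*$, and put $r=\mathbf f_0-K\beta^*$. Then $|r|^2+|\beta^*|_{\gamma^*}^2\le\Lambda$. Outside a further event of probability $3e^{-t}$, the conclusion of Theorem 1 holds and $|\epsilon^Tr|\le\sqrt{2t}\,|r|\le2\Lambda$. In particular $W(\gamma^*)\le|\epsilon|^2+5\Lambda$, so $\mathcal L(\gamma^*)\le11\Lambda\le n$.

For any $\gamma$, let $\beta$ be the minimizer in (4) for $Y$, and put $F=|K\beta-\mathbf f_0|^2+|\beta|_\gamma^2$. By (4) and (5),

$$2|\epsilon^TK(\beta-\beta^*)|\le2(\epsilon^TS_{\gamma+\gamma^*}\epsilon)^{1/2}(2F+2\Lambda)^{1/2}\le F/2+4\eta D(\gamma)+A\Lambda.$$

Consequently

$$W(\gamma)-|\epsilon|^2=F-2\epsilon^T(K\beta-\mathbf f_0)\ge F/2-4\eta D(\gamma)-A\Lambda. \tag{17}$$

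Suppose now that $\mathcal L(\gamma)\le11\Lambda$. By (16) and (17),

$$n\log\frac{W(\gamma)}{|\epsilon|^2}\ge-\frac{(|\epsilon|^2-W(\gamma))_+}{c_*}\ge-\frac{D(\gamma)}2-A\Lambda.$$

Hence $D(\gamma)\lesssim\Lambda$. Also $W(\gamma)\le|\epsilon|^2e^{11\Lambda/n}\le|\epsilon|^2+44\Lambda$. Returning to (17) gives $F\lesssim\Lambda$ and $|W(\gamma)-|\epsilon|^2|\lesssim\Lambda$. The bound on $D$ makes $\{L\le L(\gamma^*)\}$ compact, so the minimum is attained. ∎

## 4. Number of Relevance Vectors and Posterior Contraction

A small value of $D(\gamma)$ does not by itself make $\gamma$ sparse, as constant vectors show. It does so at a local maximum of the marginal likelihood. The following statement is deterministic.

**Theorem 3.** *If $Y\ne0$ and $\gamma$ is a local minimizer of $L$ on $[0,\infty)^n$, then*

$$\#\{j:\gamma_j>0\}\lesssim1+D(\gamma).$$

**Proof of Theorem 3.** Put $\Sigma=\Sigma_\gamma$, $\sigma^2=W(\gamma)/n$ and $z=\Sigma^{-1/2}Y/\sigma$. Since $\log x\le x-1$, the point $\gamma$ is also a local minimizer of $D+W/\sigma^2$.

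For each $j$ with $\gamma_j>0$, let $u_j$ be a unit vector proportional to $\Sigma^{-1/2}k_j$. Varying these coordinates replaces $\Sigma$ by $\Sigma^{1/2}(I+X)\Sigma^{1/2}$, where $X=\sum_jt_ju_ju_j^T$ and the $t_j$ are small and of either sign. The objective changes by

$$\mathrm{tr}X-z^TXz-\tfrac12\mathrm{tr}X^2+|Xz|^2+O(|t|^3);$$

compare Faul and Tipping (2002). The linear term vanishes, so we can choose signs with $u_j^Tz=1$. The quadratic term then equals

$$\tfrac12\sum_{i,j}t_it_j\{1-(1-u_i^Tu_j)^2\},$$

and it is nonnegative. Thus $\sum t_it_j|u_i-u_j|^4\le0$ whenever $\sum t_i=0$. By the criterion of Schoenberg (1938), the *squared* distances $|u_i-u_j|^2$ are the distances between points of a Euclidean space. Their triangle inequality reads

$$(u_i-u_j)^T(u_j-u_k)\le0. \tag{18}$$

Call a cube $Q$ of level below $J$ *bad* if it has a two-point probe $\mu_Q$ with $|\Sigma^{-1/2}K\mu_Q|^2\le\omega^{-m}v_Q$. Let $\mathcal Q$ be the family of bad cubes, and put $\Theta=\omega^m\sum_{\mathcal Q}\mu_Q\mu_Q^T/v_Q$. Then

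$$\log\det(I+K\Theta K)\le D(\gamma)+\mathrm{tr}(\Sigma^{-1}K\Theta K)\le D(\gamma)+|\mathcal Q|.$$

Lemma 4 gives $|\mathcal Q|\lesssim1+D(\gamma)$ for $m\ge m_0$. The maximal cubes that are not bad partition $\Omega$, and there are at most $1+2^d|\mathcal Q|$ of them. It suffices to show that each holds at most $A$ relevance vectors. This is clear at level $J$.

Let $Q$ be a cube of lower level that is not bad, and let $x_i\ne x_j$ be relevance vectors in $Q$. The difference $u_i-u_j$ is a nonzero multiple of $\Sigma^{-1/2}K\mu$ for a two-point probe $\mu$. By Lemma 5, $K\mu$ is within $Cm^{-m/2}v_Q^{1/2}$ of the span of the coefficients of $T_Q$. So the direction $(u_i-u_j)/|u_i-u_j|$ is within $C(\omega/m)^{m/2}\le1/10$ of a subspace of dimension at most $m^d$, which does not depend on $i$ and $j$.

We finish with a coloring argument of Erdős and Szekeres (1960). Take a $1/10$-net of the unit ball of this subspace, with at most $21^{m^d}$ points. Color the ordered pair $(i,j)$ by a net point within $1/5$ of its direction. Directions of the same color have positive inner product. By (18), the pairs $(i,j)$ and $(j,k)$ never have the same color.

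Let $\mathcal C_i$ be the set of colors of the pairs starting at $i$. The color of $(i,j)$ belongs to $\mathcal C_i$ and not to $\mathcal C_j$. The sets $\mathcal C_i$ are therefore distinct, and their number is bounded in terms of $m$ and $d$. ∎

We now specify the classes of regression functions. Let $1\le p\le\infty$, $d/p<s<m/2$, $M>0$ and $0<\delta<1/2$.

**(A3)** If $p\ge2$, the norm of $f_0$ in the Besov space $B^s_{p,\infty}(\Omega)$ is at most $M$. If $p<2$, then $f_0=f_1+f_2$, where $f_1$ has norm at most $M$ in $B^s_{2,\infty}(\Omega)$, and $f_2$ has norm at most $M$ in $B^s_{p,\infty}(\mathbb R^d)$ and is supported in $[\delta,1-\delta]^d$.

Put $q_n=n^{d/(2s+d)}$. From here on $A$, $n_0$ and the implied constants may also depend on $s,p,M,\delta$ and $\sigma_0$.

**Theorem 4.** *Let $\hat\gamma$ be any measurable minimizer of $L$, with $\hat\gamma=0$ if there is none. Under (A1) and (A2), uniformly over $f_0$ satisfying (A3), the RVM posterior satisfies*

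$$E_0\big\|E(f_\beta\mid Y)-f_0\big\|_{L^2(\Omega)}^2\lesssim n^{-2s/(2s+d)},$$

$$E_0\,\mathrm{tr}\,\mathrm{Var}(K\beta\mid Y)\lesssim q_n,\qquad E_0\,\#\{j:\hat\gamma_j>0\}\lesssim q_n.$$

*Moreover $E_0\big|\hat\sigma^2-\sigma_0^2|\epsilon|^2/n\big|\lesssim q_n/n$.*

**Remark 3.** Condition (A3) includes Hölder balls with $0<s<m/2$ and Sobolev balls with $d/2<s<m/2$, without boundary conditions. For $p<2$ it also allows spatially inhomogeneous behavior in the interior. Every class contains a ball of Hölder functions supported in a fixed cube, so the first bound is the minimax rate (Stone, 1982). The last bound makes $\hat\sigma^2$ asymptotically efficient when $s>d/2$.

Two further lemmas are needed.

**Lemma 7.** *For all $\gamma$, $D(\gamma)\lesssim\sum_Q\log(1+v_Q\gamma(Q))$, the sum being over dyadic cubes of level below $J$.*

**Proof.** Apply (14) to $\gamma/t$. The number of eigenvalues of $K\Gamma K$ above $t$ is at most

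$$m^d|\mathcal P(\gamma/t)|\lesssim1+\#\{Q:v_Q\gamma(Q)>t\}.$$

It is zero once $t>\mathrm{tr}(K\Gamma K)$, and this trace is $\lesssim v_\Omega\gamma(\Omega)$. Integrate with respect to $dt/(1+t)$. ∎

**Lemma 8.** *Under (A3) there is $\gamma^*$ with $\mathcal R(\gamma^*)\lesssim q_n$. For $p\ge2$ it can be taken to be $\lambda_l^{-2}(1,\dots,1)$ for some $0\le l\le J$. Furthermore, for every $\beta$,*

$$n\|f_\beta-f_0\|_{L^2(\Omega)}^2\lesssim|K\beta-\mathbf f_0|^2+q_n. \tag{19}$$

**Proof.** Choose $l_*\le J$ with $2^{l_*d}\asymp q_n$.

*The case $p\ge2$.* Extend $f_0$ to a compactly supported function on $\mathbb R^d$. Its $i$th Littlewood–Paley block has $L^p$ and $L^2$ norms $\lesssim2^{-is}$. By the Plancherel–Pólya inequality, the vector of values of this block has norm $\lesssim\sqrt n(1+2^ih)^{d/p}2^{-is}$. For $l\le J$, the sum $u_l$ of the blocks up to $l$ therefore satisfies

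$$n^{-1}|\mathbf f_0-\mathbf u_l|^2+\|f_0-u_l\|_{L^2}^2+2^{-lm}\|u_l\|_{H^{m/2}}^2\lesssim2^{-2ls}. \tag{20}$$

Take $\gamma_j^*=\lambda_{l_*}^{-2}$ for all $j$. Then $\Sigma_{\gamma^*}^{-1}$ is bounded both by $I$ and by $\lambda_{l_*}K^{-1}$. By (7) and (20), $\mathbf f_0^T\Sigma_{\gamma^*}^{-1}\mathbf f_0\lesssim n2^{-2l_*s}\lesssim q_n$. Lemma 7 gives

$$D(\gamma^*)\lesssim\sum_{i\ge0}2^{id}\log(1+2^{2m(l_*-i)})\lesssim q_n.$$

*The case $p<2$.* We follow the approximation scheme of DeVore and Ron (2010). By (4), (5) and the first case, we may discard $f_1$ and any term that is bounded in $H^m$.

Let $\mathcal K$ denote convolution with the kernel. Then $\mathcal K^{-1}f_2$ is bounded in $B^{s-m}_{p,\infty}$, and is smooth and rapidly decreasing away from the support of $f_2$. Multiply it by a cutoff that is supported inside $\Omega$ and equals one near that support. Expand the product in sufficiently regular compactly supported orthonormal wavelets, and drop a fixed number of coarse levels. What has been removed is bounded in $L^2$, so its image under $\mathcal K$ is bounded in $H^m$. It remains to treat $\mathcal Kg$, where $g=\sum g_{lk}\psi_{lk}$ and every $\psi_{lk}$ is supported in $\Omega$.

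Put $t_{lk}=\sqrt n\,2^{-lm}|g_{lk}|$ and $s'=s+d/2-d/p>d/2$. The wavelet characterization of Besov spaces gives

$$\sum_kt_{lk}^p\lesssim2^{ld}2^{(l_*-l)p(s+d/2)},\qquad\sum_kt_{lk}^2\lesssim n2^{-2ls'}. \tag{21}$$

Keep the indices in $\mathcal I=\{(l,k):l\le J,\ t_{lk}>1\}$, and call the resulting sum $g_{\mathcal I}$. Using (21) directly for $l\ge l_*$, and with Hölder's inequality for $l<l_*$, we get

$$\sum_{k:(l,k)\in\mathcal I}t_{lk}^{d/m}\lesssim q_n2^{-|l-l_*|d/4}. \tag{22}$$

Here we used $p(s+d/2)\ge3d/2$ and $s+d/2\le3m/4$. In particular $|\mathcal I|\lesssim q_n$.

Fix $r\in(d/2,s')$. The rescaled Sobolev embedding gives $|\mathbf u|^2\lesssim n\|u\|_{L^2}^2+nh^{2r}\|u\|_{H^r}^2$. For $u=\mathcal K(g-g_{\mathcal I})$, it follows from (21) that

$$|\mathbf u|^2\lesssim\sum_{(l,k)\notin\mathcal I}t_{lk}^2\{1+(2^lh)^{2r}\}\lesssim\sum_{l\le J}\min\Big(2^{ld},\sum_kt_{lk}^p\Big)+nh^{2s'}\lesssim q_n.$$

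Under (A1) there are measurable functions $a_j$ on $\Omega$ with $\sum_j|a_j|\le A$ and $a_j(x)=0$ for $|x-x_j|>Ah$, such that $\sum_ja_jT(x_j)=T$ for all polynomials $T$ of degree less than $m$ (Wendland, 2005, Chapters 3 and 4). Define $\beta_j^{lk}=g_{lk}\int a_j\psi_{lk}$ and $\beta=\sum_{\mathcal I}\beta^{lk}$. For a unit vector $w$,

$$\sum_iw_i(\mathcal Kg_{\mathcal I}-f_\beta)(x_i)=\int g_{\mathcal I}\Big\{f_w-\sum_ja_jf_w(x_j)\Big\}.$$

The function in braces has $L^2(\Omega)$ norm $\lesssim\sqrt n\,h^m$. Indeed, by (8), the part of $f_w$ with frequencies below $2^J$ has $H^m$ norm $\lesssim\sqrt n$, and the Bramble–Hilbert lemma applies to it. The other part has $L^2$ norm $\lesssim\sqrt n\,h^m$, and its vector of values has norm $\lesssim nh^m$. The sum of squares of $\mathcal Kg_{\mathcal I}-f_\beta$ over the design is therefore

$$\lesssim nh^{2m}\|g_{\mathcal I}\|_{L^2}^2=\sum_{\mathcal I}t_{lk}^2(2^lh)^{2m}\lesssim nh^{2s'}\le1.$$

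The vector $\beta^{lk}$ is supported in a ball of radius $A2^{-l}$, and its squared entries are $\lesssim n^{-1}2^{ld}t_{lk}^2\lambda_l^{-2}$. Let $\gamma^{lk}$ equal $t_{lk}^2\lambda_l^{-2}$ on this ball and zero elsewhere, and put $\gamma^*=\sum_{\mathcal I}\gamma^{lk}$. By (5), $|\beta|_{\gamma^*}^2\lesssim|\mathcal I|\lesssim q_n$. It remains to bound $D(\gamma^*)$.

For $Q$ of level $i<J$ we have $v_Q\gamma^{lk}(Q)\lesssim t_{lk}^22^{2m(l-i)}$. This term is nonzero for $\lesssim\max(1,2^{(i-l)d})$ cubes of that level. Write $v_Q\gamma^*(Q)=y_Q+y_Q'$, where $y_Q$ collects the terms with $l\le i$. By the subadditivity of $\log(1+y)$ and (22),

$$\sum_Q\log(1+y_Q)\lesssim\sum_{\mathcal I}\sum_{j\ge0}2^{jd}\log(1+t_{lk}^22^{-2mj})\lesssim\sum_{\mathcal I}t_{lk}^{d/m}\lesssim q_n.$$

For the other terms put $a=d/(16m)$. By (22), the sum of $(y_Q')^a$ over level $i$ is $\lesssim q_n2^{(l_*-i)d/8}$. Since $\log(1+y)\le a^{-1}\log(1+y^a)$, Jensen's inequality at each level gives

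$$\sum_Q\log(1+y_Q')\lesssim\sum_{i\ge0}2^{id}\log\big(1+2^{9(l_*-i)d/8}\big)\lesssim q_n.$$

Lemma 7 now gives $D(\gamma^*)\lesssim q_n$, and (4) gives $\mathcal R(\gamma^*)\lesssim q_n$.

*Proof of (19).* Let $p\ge2$. We use the sampling inequality

$$n\|u\|_{L^2(\Omega)}^2\lesssim|\mathbf u|^2+\lambda_J\|u\|_{H^{m/2}}^2,$$

valid under (A1) (Arcangéli et al., 2007), with $u=f_\beta-u_J$. By (9), $K\gtrsim\lambda_JI$. Hence, by (7),

$$\|f_\beta\|_{H^{m/2}}^2=(K\beta)^TK^{-1}(K\beta)\lesssim\|u_J\|_{H^{m/2}}^2+\lambda_J^{-1}|K\beta-\mathbf u_J|^2.$$

Together with (20), this proves (19) with remainder $nh^{2s}\le q_n$. For $p<2$, use the embedding in $B^{s'}_{2,\infty}$, which gives the remainder $nh^{2s'}\le1$. ∎

**Proof of Theorem 4.** Apply Theorem 2 with $t=\log n$ and the vector $\gamma^*$ of Lemma 8. With probability at least $1-6/n$ a minimizer exists and

$$|S_{\hat\gamma}Y-\mathbf f_0|^2+D(\hat\gamma)+\big|n\hat\sigma^2-\sigma_0^2|\epsilon|^2\big|\lesssim q_n.$$

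On this event $|\epsilon|^2\le2n$, so $\hat\sigma^2\lesssim1$. By (2), the trace of the posterior variance is $\hat\sigma^2\,\mathrm{tr}S_{\hat\gamma}\le\hat\sigma^2D(\hat\gamma)\lesssim q_n$. By Theorem 3 the number of relevance vectors is $\lesssim q_n$.

Off this event, the squared error at the design points, the trace, the number of relevance vectors and $n\hat\sigma^2$ are all $\lesssim n+|\epsilon|^2$. Since $E(|\epsilon|^2-2n)_+\lesssim1$, their contribution to the expectations is $O(1)$. Finally, (19) converts the bound at the design points into the bound in $L^2(\Omega)$. ∎

The same proof, with (19) applied under the posterior, gives $E_0E(\|f_\beta-f_0\|^2_{L^2(\Omega)}\mid Y)\lesssim q_n/n$. Markov's inequality yields the contraction rate.

**Corollary 1.** *Under (A1)–(A3), for every $M_n\to\infty$ and uniformly in $f_0$,*

$$E_0\,P\big(\|f_\beta-f_0\|_{L^2(\Omega)}\ge M_nn^{-s/(2s+d)}\mid Y\big)\to0.$$

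**Remark 4.** For $p\ge2$ the global maximum need not be found. Among the $O(\log n)$ constant vectors $\lambda_l^{-2}(1,\dots,1)$, $0\le l\le J$, select the one with the smallest $L$, together with its optimal $\sigma^2$. From there run any algorithm that increases the marginal likelihood, such as EM or the coordinate updates of Tipping and Faul (2003). Every iterate satisfies $L(\gamma)\le L(\gamma^*)$. So, with $\hat\sigma^2=W(\gamma)/n$, the error bounds of Theorem 4 and Corollary 1 hold at every iterate. The bound on the number of relevance vectors holds at any local maximum that the algorithm reaches.

## 5. Discussion

For fixed $\gamma$, Model 1 is a Gaussian process prior, and $\mathcal R(\gamma)$ plays the part of the concentration function of van der Vaart and van Zanten (2008). Theorem 2 shows that the marginal likelihood attains the best such bound over an $n$-dimensional family of priors. Since the family contains priors whose resolution varies over $\Omega$, spatial adaptation follows without changing the length scale. The regression function is never assumed to be a kernel expansion, and the coefficients are unrestricted. These are the two extensions that Fang and Ghosh (2022) asked for, obtained here for the empirical Bayes procedure in fixed dimension.

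The proofs give a large value of $m_0$, and a very large constant in Theorem 3. They do not decide whether the conclusions hold for the common choices $\nu=3/2$ and $\nu=5/2$. Finding the least admissible smoothness would need sharp constants in Theorem 1.

Independent random designs do not satisfy (A1), because of their gaps and clusters at the finest scale, and they are not covered. We also leave open inhomogeneous behavior of $f_0$ at the boundary, and the accuracy of local maxima reached from arbitrary starting points.
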